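# Online Generalized Method of Moments after Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The online generalized method of moments (OGMM) can guard against abnormal data by absorbing only the batches that pass its structural stability tests. These tests are computed from the batches absorbed earlier, so each decision alters all later ones. We determine what this feedback does to a stream with no abnormal batch.

Under correct specification, the Sargan–Hansen statistic converges to a diffusion in logarithmic time with an explicit stationary law. The fraction of discarded batches does not converge, and its upper limit is one. The estimator keeps its square-root rate exactly when an explicit constant exceeds $1/2$, and it is then mixed normal. Under an arbitrarily small local violation of the over-identifying restrictions, the full-sample test with $q$ moments retains only order $b^{4/(q+4)}$ of the first $b$ batches, and the estimator converges to a wrong value. This can also happen in a correctly specified linear model with any fixed batch size. We give a scalar recursion that restores valid confidence regions under correct specification, and a modified test that also handles local violations.

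## 1 Introduction

The generalized method of moments (GMM; Hansen, 1982) supplies both an estimator and a specification test. Leung, Shen, Chan and Shao (2025) developed an online version for time series, together with two statistics that compare an incoming batch with the past. Their cumulative strategy updates the estimator only when the batch passes. Their theory concerns the unscreened recursion, and they note that the $p$-value in their sensor application ignores the screening.

This article asks what OGMM does when it selects its own sample in this way. One might expect a 5% test to discard 5% of good batches and change little else. However, both statistics contain the running Sargan–Hansen statistic, which uses up part of the critical value and never settles down. The estimator therefore evolves under a random threshold of its own making. Our contributions are as follows.

(a) We find the post-screening law of the Sargan–Hansen statistic and show that the screen has no long-run false alarm rate (Theorem 2).

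(b) We give a necessary and sufficient condition for the square-root rate, identify the limit law, and construct valid online confidence regions (Theorem 3).

(c) We find the exact order of the retained sample size under local misspecification, and prove that screening can destroy consistency (Theorem 4).

(d) We show that subtracting the updated Sargan–Hansen statistic from the test statistic restores a constant false alarm rate and normal limits (Theorem 5).

Section 2 reviews the literature, Section 3 describes the procedures, and Section 4 develops the theory. Section 5 evaluates the constants in two designs, and Section 6 concludes. Proofs are in the Supplement.

## 2 Literature review

Let $D_1,D_2,\ldots$ be consecutive batches of size $n$ from a stationary series. For a moment function $g(\theta,x)\in\mathbb R^q$ with $\theta\in\mathbb R^p$, put $G(\theta;D)=\sum_{x\in D}g(\theta,x)$. Assume $r=q-p\ge1$. At the target $\theta^*$, the expected Jacobian $V$ has rank $p$ and the long-run variance (LRV) $\Sigma$ is positive definite. Write $|x|_S^2=x^\top S^{-1}x$.

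After absorbing $k$ batches, OGMM holds estimates $\hat\theta$ and $\hat\Sigma$ and an affine map $\mathcal U$ with slope $\hat V$. This map averages the tangent maps of $n^{-1}G(\cdot;D)$ over the absorbed batches, each taken at the estimate obtained on absorbing that batch. The Sargan–Hansen statistic is $\hat J=nk|\mathcal U(\hat\theta)|^2_{\hat\Sigma}$.

When a batch $D$ arrives, its tangent map at $\hat\theta$ is averaged in, and the update $\hat\theta^+$ minimizes the $\hat\Sigma$-norm of the result. Building on Hall and Sen (1999), Leung et al. (2025) test the batch with

$$
T_{\rm F}=nk|\mathcal U(\hat\theta^+)|^2_{\hat\Sigma}+n^{-1}|G(\hat\theta^+;D)|^2_{\hat\Sigma},\qquad
T_{\rm U}=\hat J+n^{-1}|G(\tilde\theta;D)|^2_{\tilde\Sigma}.
$$

Here $\tilde\theta$ and $\tilde\Sigma$ are GMM and LRV estimates from $D$ alone. The reference laws are $\chi^2_{q+r}$ and $\chi^2_{2r}$.

Screening for renewable estimators was proposed by Luo, Zhou and Song (2023), who compare each batch with a stored reference batch. Cao and Wang (2026) use a score test at the first-batch estimate. Feedback through a running estimate arises for control charts, where Huberts, Schoonhoven and Does (2019) studied it by simulation. It also arises in gated Kalman filters, for which arXiv:2512.18508 computes the variance contraction of a gated innovation; the truncation formula goes back to Tallis (1963). Offline inference after outlier removal is treated by Johansen and Nielsen (2016) and Jiao (2026). We know of no limit theory for a screen that contains its own running specification statistic.

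Several of our ideas have precedents. With a constant threshold, the critical value $1/2$ and the variance factor $a/(2a-1)$ below are familiar from stochastic approximation (Fabian, 1968). Random mean reversion is known to produce heavy tails (de Saporta and Yao, 2005). The proofs use power Lyapunov functions as in Lamperti (1960), a limit-point argument as in Rootzén (1976), and a nonconvergence argument in the spirit of Pemantle (1990).

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $F_\nu$ is the $\chi^2_\nu$ distribution function, and $\Rightarrow$ denotes weak convergence. After linear changes of $g$ and $\theta$, we take $\Sigma=I_q$ and $V=-(I_p,0)^\top$.

## 3 Methodology

### 3.1 Screened online estimation

The first batch is always retained. A later batch is retained if $T_{\rm F}\le c_{\rm F}$ and $T_{\rm U}\le c_{\rm U}$, where $0<c_{\rm F}<\infty$ and $0<c_{\rm U}\le\infty$. Put $c=\min(c_{\rm F},c_{\rm U})$. There are two cases.

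- The *single screen* has $c=c_{\rm F}$, as for "OGMM I" in Section 5.5 of Leung et al. (2025). Set $m=q$.
- The *double screen* has $c<c_{\rm F}$, as in their Section 6.2. Set $m=r$.

Let $K_b$ count the retained batches among the first $b$, and let $B_k$ be the arrival index of the $k$th retained batch.

Theorem 1 reduces the procedure to the following Markov chain. Replace $n^{-1/2}G(\theta^*;D_b)$ by iid vectors $Z_b=(\zeta_b,\xi_b)\in\mathbb R^p\times\mathbb R^r$, with $\zeta_b\sim\mathrm N(0,I_p)$ independent of $\xi_b$. Define

$$
M_k=\frac1k\sum_{i\le k}\zeta_{B_i},\qquad Y_k=\sqrt k\,M_k,\qquad X_k=\frac1{\sqrt k}\sum_{i\le k}\xi_{B_i},\qquad J_k=|X_k|^2 .
$$

Thus $M_k$ represents $\sqrt n(\hat\theta-\theta^*)$, $|Y_k|^2$ is the Wald statistic, and $J_k$ represents $\hat J$. For a new batch $(\zeta,\xi)$, the test statistics become

$$
T_{\rm U}=J_k+|\xi|^2,\qquad T_{\rm F}=T_{\rm U}+\frac{k}{k+1}|\zeta-M_k|^2. \tag{3.1}
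$$

If $J_1\ge c$, no further batch is retained. If $J_1<c$, then $J_k<c$ for all $k$ almost surely, since $J_{k+1}\le T_{\rm U}$ by Cauchy–Schwarz. Theorems 2–4 are conditional on $J_1<c$.

### 3.2 Post-screening inference

For $0\le j<c$, define

$$
\begin{aligned}
\pi(j)&=\int_0^{c-j}F_p(c_{\rm F}-j-t)F_r'(t)\,dt,\\
a(j)&=\frac1{\pi(j)}\int_0^{c-j}F_{p+2}(c_{\rm F}-j-t)F_r'(t)\,dt,\\
v(j)&=\frac1{\pi(j)}\int_0^{c-j}F_p(c_{\rm F}-j-t)F_{r+2}'(t)\,dt.
\end{aligned}
$$

For standard normal $(\zeta,\xi)$, $\pi(j)$ is the probability that $j+|\xi|^2\le c$ and $j+|\xi|^2+|\zeta|^2\le c_{\rm F}$. Given this event, the coordinates of $\zeta$ have variance $a(j)<1$ and those of $\xi$ have variance $v(j)$. For the single screen,

$$
\pi(j)=F_q(c-j),\qquad a(j)=v(j)=F_{q+2}(c-j)/F_q(c-j).
$$

Set $a(j)=a(c-)$ for $j\ge c$. Our variance correction is

$$
\Lambda_1=1,\qquad \Lambda_{k+1}=\Lambda_k+\frac{a(J_k)-\{2a(J_k)-1\}\Lambda_k}{k+1}. \tag{3.2}
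$$

By induction, $1\le\Lambda_k\le(k+1)/2$.

**Algorithm 1 (Screened OGMM with corrected inference).**

1. Initialize OGMM by GMM on $D_1$. Set $k=1$ and $\hat\Lambda=1$.
2. Receive a batch and discard it if it fails the screen.
3. Otherwise, update $\hat\Lambda$ by (3.2) using the current $\hat J$. Then update OGMM and increase $k$ by one.
4. Report $\{\theta:nk|\hat V(\hat\theta-\theta)|^2_{\hat\Sigma}\le\hat\Lambda\,\chi^2_{p,1-\alpha'}\}$ as a $1-\alpha'$ confidence region, and return to step 2.

Alternatively, one can change the test. Let $\hat J^+$ be the Sargan–Hansen statistic after the tentative update. The *contrast screen* retains a batch when

$$
T_{\rm C}=T_{\rm F}-\hat J^+\le c_{\rm C}.
$$

In the chain, $T_{\rm C}=\frac k{k+1}|Z-\bar Z_k|^2$, where $\bar Z_k$ is the mean of the retained vectors. This is a squared recursive residual in the sense of Brown, Durbin and Evans (1975).

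## 4 Theory

### 4.1 Reduction to the Markov chain

**Assumption 1 (Batchwise approximation).** There are $b_n\to\infty$, $\epsilon_n=o(b_n^{-4})$, $\delta\in\mathbb R^r$ and iid $Z_b\sim\mathrm N((0,\delta),I_q)$, coupled with the data, such that with probability tending to one, for all $b\le b_n$:

(a) $|n^{-1/2}G(\theta^*;D_b)-Z_b|\le\epsilon_n$;

(b) $|n^{-1}\nabla G(\theta;D_b)-V|\le\epsilon_n$ whenever $\sqrt n|\theta-\theta^*|\le\log b_n$;

(c) every LRV estimate used is within $\epsilon_n$ of $\Sigma$;

(d) the GMM estimate from $D_b$ alone satisfies $|\sqrt n(\tilde\theta_b-\theta^*)-\zeta_b|\le\epsilon_n$.

For a fixed number of batches, these are the usual ingredients of GMM theory for time series: a functional central limit theorem, a uniform law for the Jacobian, LRV consistency and asymptotic linearity. A diagonal argument then supplies some $b_n\to\infty$. Polynomial error bounds over polynomially many batches allow $b_n$ to be a power of $n$. Correct specification gives $\delta=0$, while $\delta\ne0$ is a local violation of the over-identifying restrictions.

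**Theorem 1 (Reduction).** *Under Assumption 1, with probability tending to one, screened OGMM and the chain retain the same batches up to $b_n$. Indexing the OGMM quantities by arrival time,*

$$
\max_{b\le b_n}\Big\{\big|\sqrt{nK_b}(\hat\theta_b-\theta^*)-Y_{K_b}\big|+|\hat J_b-J_{K_b}|+|\hat\Lambda_b-\Lambda_{K_b}|+|\hat V_b-V|\Big\}=o_p(1).
$$

*The same holds for the contrast screen.*

The weak limits below therefore hold for nonlinear OGMM on dependent data at $b=b_n$. The almost sure statements concern the chain.

### 4.2 Over-identifying restrictions test and false alarms

Let $1-\alpha=\int_0^c\pi F_r'$, so that $\alpha$ is the overall nominal level of the screen. Define the density

$$
\rho(j)=\frac{\pi(j)F_r'(j)}{1-\alpha},\qquad 0<j<c.
$$

Let $\mathsf X$ be the stationary solution, in the ball $\{x\in\mathbb R^r:|x|^2<c\}$, of

$$
d\mathsf X_t=-\tfrac12\mathsf X_t\,dt+v(|\mathsf X_t|^2)^{1/2}\,dW_t. \tag{4.1}
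$$

It exists and is unique in law by Lemma 3. Put

$$
\mathsf J_t=|\mathsf X_t|^2,\qquad \mathsf A_t=\int_{-\infty}^t\frac{e^{s-t}}{\pi(\mathsf J_s)}\,ds,
$$

and let $\sigma$ be the unique solution of $e^\sigma\mathsf A_\sigma=1$.

**Theorem 2 (Post-screening statistic and false alarms).** *Let $\xi_b\sim\mathrm N(0,I_r)$.*

*(a) The process $(X_{\lfloor ke^t\rfloor})_{t\in\mathbb R}$ converges weakly to $\mathsf X$, locally uniformly. Moreover, $J_k\Rightarrow\mathsf J_0$, which has density $\rho$, and $J_{K_b}\Rightarrow\mathsf J_\sigma$.*

*(b) $K_b/b\Rightarrow1/\mathsf A_0$, whose support is $[0,\pi(0)]$. Almost surely, the set of limit points of $K_b/b$ is the whole interval $[0,\pi(0)]$.*

However small the nominal level, there are thus infinitely many times at which more than 99% of all batches so far have been discarded.

### 4.3 Asymptotic mixed normality

Define $\bar a=\int_0^ca\rho$ and

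$$
\Phi(s,t)=\exp\Big[-\int_s^t\{a(\mathsf J_{s'})-\tfrac12\}\,ds'\Big],\qquad \mathsf L_t=\int_{-\infty}^ta(\mathsf J_s)\Phi(s,t)^2\,ds.
$$

For the single screen, $\bar a=F_{q+r+2}(c)/F_{q+r}(c)$.

**Theorem 3 (Limit law and valid inference).** *Let $\xi_b\sim\mathrm N(0,I_r)$. Then $M_k\to0$ almost surely, and $Y_k=O_p(1)$ if and only if $\bar a>1/2$. When $\bar a>1/2$, the following hold.*

*(a) $1<\mathsf L_t<\infty$ for all $t$. With $\mathsf N\sim\mathrm N(0,I_p)$ independent of $\mathsf X$,*

$$
(Y_k,\Lambda_k)\Rightarrow(\mathsf L_0^{1/2}\mathsf N,\mathsf L_0),\qquad (Y_{K_b},\Lambda_{K_b})\Rightarrow(\mathsf L_\sigma^{1/2}\mathsf N,\mathsf L_\sigma).
$$

*Hence the usual Wald region undercovers asymptotically, whereas $|Y_{K_b}|^2/\Lambda_{K_b}\Rightarrow\chi^2_p$.*

*(b) For the single screen, there is $C<\infty$ such that $\mathbb P(\mathsf L_0>x)\ge x^{-C}$ for all large $x$. All sufficiently high absolute moments of the limit of $Y_k$ are therefore infinite.*

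**Remark 1.** The condition $\bar a>1/2$ holds at conventional levels. Indeed, $\bar a$ is the second moment of a standard normal variable conditional on an event of probability $1-\alpha$. It is therefore at least $F_3(\chi^2_{1,1-\alpha})/(1-\alpha)$, which exceeds $1/2$ for $\alpha\le0.15$.

### 4.4 Inconsistency

**Assumption 2 (Tilt).** The vector $\xi_b$ has a bounded density that is positive and Lipschitz near zero. For some unit vector $e$ and $\kappa>0$,

$$
\mathbb E(e^\top\xi_b;\,|\xi_b|\le t)\ge\kappa t^{r+2},\qquad 0<t\le\sqrt c.
$$

**Theorem 4 (Retained sample size and inconsistency).** *Suppose Assumption 2 holds.*

*(a) $\sum_{i\le k}(c-J_i)=O_p(\sqrt k)$. Both $K_b/b^{4/(m+4)}$ and its reciprocal are $O_p(1)$.*

*(b) For the single screen, $M_k$ converges almost surely to a limit $M_\infty$ with $\mathbb P(M_\infty=0)=0$. For the double screen, $M_k\to0$ almost surely.*

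Under the single screen, $J_k$ presses against $c$. A batch then passes only if it nearly reproduces the current estimate. Infinitely many batches are retained, but together they do not remove the early error.

**Example 1 (Local misspecification).** Let $\xi_b\sim\mathrm N(\delta,I_r)$ with $\delta\ne0$, and put $e=\delta/|\delta|$. With $\phi$ the standard normal density,

$$
\mathbb E(e^\top\xi_b;|\xi_b|\le t)=\exp(-|\delta|^2/2)\int_{|x|\le t}(e^\top x)\sinh(|\delta|e^\top x)\phi(x)\,dx\ge\kappa t^{r+2}.
$$

Under Assumption 1, the single screen thus gives $\sqrt n(\hat\theta_{b_n}-\theta^*)\Rightarrow M_\infty\neq0$. The error stays of the order of a single batch, although this violation causes no first-order bias without screening.

**Example 2 (Correct specification, fixed batch size).** Let $x_{t,1}$ be iid $\mathrm N(\theta^*,1)$ and $x_{t,2}=x_{t,1}+\varepsilon_t-1$, with independent standard exponential $\varepsilon_t$. Take $g=(x_1-\theta,x_2-\theta)^\top$ and use the true $\Sigma$. For every $n\ge1$, OGMM is exactly the chain, and $\xi_b$ is a standardized gamma variable with density $f$, say.

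The function $H(t)=(1+t/\sqrt n)f(t)\propto(1+t/\sqrt n)_+^n\exp(-\sqrt n\,t)$ satisfies $H'(t)=-tf(t)$. Since $\operatorname{artanh}x\ge x+x^3/3$ on $[0,1)$,

$$
\mathbb E(-\xi_b;|\xi_b|\le t)=H(t)-H(-t)\ge H(t)\big[1-\exp\{-2t^3/(3\sqrt n)\}\big].
$$

So Assumption 2 holds. At every level and every batch size, the single screen makes OGMM converge almost surely to a value other than $\theta^*$. The limit is symmetric about $\theta^*$, so the failure is not a truncation bias. Without screening, OGMM is the sample mean of the $x_{t,1}$.

### 4.5 The contrast screen

**Theorem 5.** *Let $\xi_b\sim\mathrm N(\delta,I_r)$ with arbitrary $\delta$, and use the contrast screen. Then $K_b/b\to F_q(c_{\rm C})$ almost surely. If $a_{\rm C}=F_{q+2}(c_{\rm C})/F_q(c_{\rm C})>1/2$, then*

$$
\big(Y_{K_b},\,X_{K_b}-\sqrt{K_b}\,\delta\big)\Rightarrow\mathrm N(0,\Lambda_{\rm C}I_q),\qquad \Lambda_{\rm C}=\frac{a_{\rm C}}{2a_{\rm C}-1}.
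$$

After division by $\Lambda_{\rm C}$, the Wald statistic is asymptotically $\chi_p^2$ for every $\delta$. The Sargan–Hansen statistic, divided likewise, is asymptotically $\chi^2_r$ when $\delta=0$ and diverges otherwise.

## 5 Numerical illustration

The anomaly detection design of Leung et al. (2025) has $p=1$ and $q=2$. The single screen at 5% has $c=7.815$, and our formulas give $\pi(0)=0.980$, $a(0)=0.920$ and $\bar a=0.877$.

With no abnormal batches, the nominal 5% Sargan–Hansen test has limiting size 3.3% at retention times. Since $a\le a(0)$, we have $\mathsf L_t\ge a(0)/\{2a(0)-1\}\approx1.095$. The uncorrected 95% interval therefore has limiting coverage at most 93.9%.

Local misspecification changes the order of the retained sample, making $K_b$ of order $b^{2/3}$. For the double screen in their sensor design, where $p=5$ and $q=10$, the order is $b^{4/9}$.

## 6 Discussion

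A test that is correctly calibrated for one batch need not stay calibrated once it selects its own reference sample. Algorithm 1 repairs confidence regions under correct specification at the cost of one stored number. The contrast screen also removes the dependence on the running Sargan–Hansen statistic, and we recommend it when local misspecification is plausible.

Our results assume equal batch sizes, and the growth condition in Assumption 1 is unlikely to be sharp. The fluctuations in Theorem 2 unfold in logarithmic time, so extreme discard fractions may require very long streams. We have not run finite-sample simulations. The exact tail index of $\mathsf L_0$ remains open, as does a fixed-batch theory with dependent $\zeta_b$ and $\xi_b$.

# Supplement

Section A proves the theorems using the lemmas in Section B.

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the history up to $B_k$. Put

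$$
u_k=c-J_k,\quad z_k=ku_k,\quad \Delta_k=\zeta_{B_{k+1}}-M_k,\quad \Xi_k=\xi_{B_{k+1}},\quad \tau_k=B_{k+1}-B_k .
$$

The waiting time $\tau_k$ is conditionally geometric, with a success probability that we denote by $\pi_k$. The chain evolves by

$$
M_{k+1}=M_k+\frac{\Delta_k}{k+1},\qquad \sqrt{k+1}\,X_{k+1}=\sqrt k\,X_k+\Xi_k,\qquad |\Xi_k|^2\le u_k. \tag{S.1}
$$

The *null case* means $\xi_b\sim\mathrm N(0,I_r)$, and the *tilted case* means Assumption 2. We may fix an initial state with $J<c$ and integrate over it afterwards. The starting index plays no role. Constants $C<\infty$ and $\eta>0$ may change from line to line. Set $\beta=m/2-1/4$ and $\gamma=m/2+1/4$.

The *clipped chain* is obtained by replacing $M_k$, in the conditional law of $(\Delta_k,\Xi_k,\tau_k)$, by its projection on the ball of radius $L$. It can be coupled to equal the original chain on $\{\sup_k|M_k|\le L\}$. By Lemma 2, this event has probability tending to one as $L\to\infty$. Almost sure, $O_p$ and $o_p$ statements proved for every $L$ therefore transfer to the original chain.

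We use two standard results.

**(RS)** (Robbins and Siegmund, 1971.) Suppose nonnegative adapted variables satisfy $\mathbb E_kR_{k+1}\le R_k+x_k-y_k$. Then, almost surely on $\{\sum x_k<\infty\}$, $R_k$ converges and $\sum y_k<\infty$.

**(DA)** (Ethier and Kurtz, 1986, Theorem 7.4.1, localized to compact sets.) Let $d\Psi=\mu(\Psi)dt+\varsigma(\Psi)dW$ have locally Lipschitz coefficients and be nonexplosive in an open set $O$. Let $\Psi_k\in O$ be adapted. Suppose that for each compact $\mathcal K\subset O$, along the indices with $\Psi_k\in\mathcal K$, we have $|\Psi_{k+1}-\Psi_k|\le C_{\mathcal K}k^{-1/2}$ and, almost surely,

$$
k\mathbb E_k(\Psi_{k+1}-\Psi_k)-\mu(\Psi_k)\to0,\qquad k\operatorname{Var}_k(\Psi_{k+1})-\varsigma\varsigma^\top(\Psi_k)\to0.
$$

If $\Psi_k$ converges in law in $O$ along a subsequence, then $(\Psi_{\lfloor ke^t\rfloor})_{t\ge0}$ converges along it to the solution with that initial law.

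By diagonalization, if $(\Psi_k)$ is tight in $O$, every subsequence has a further subsequence along which the process converges on $\mathbb R$ to a solution with tight marginals.

## A Proof of theorems

### A.1 Proof of Theorem 1

Put $l=\log b_n$ and $h=\sqrt n(\theta-\theta^*)$. Work on the event in Assumption 1 intersected with $\{\max_{b\le b_n}|Z_b|\le l/2\}$, which has probability tending to one. By (a) and (b), the tangent map of $n^{-1/2}G(\cdot;D_b)$ at any point with $|h|\le l$ has the form

$$
h\mapsto Z_b+O(\epsilon_nl)+\{V+O(\epsilon_n)\}h .
$$

Averages of such maps have the same form, with the same constants.

Suppose all estimates so far satisfy $|h|\le l$, as the first does by (d). By (c), the tentative update equals the mean of the $\zeta$'s over the retained and incoming batches, plus $O(\epsilon_nl)$. It again satisfies $|h|\le l$ for large $n$. Induction gives this expansion uniformly in $b\le b_n$.

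Each vector entering $\hat J,T_{\rm F},T_{\rm U}$ or $T_{\rm C}$ has size $O(b_n^{1/2}l)$ and approximation error $O(b_n^{1/2}\epsilon_nl)$. Until the decisions first differ, these statistics are thus within $e_n=Cb_n\epsilon_nl^2$ of their chain versions.

A first disagreement requires a chain statistic to lie within $e_n$ of its threshold. Given the past and all coordinates of $Z_b$ except one coordinate of $\xi_b$, that statistic is a quadratic in a unit-variance normal variable, with leading coefficient at least $1/2$. The probability is therefore $O(e_n^{1/2})$ per batch, and $b_ne_n^{1/2}\to0$.

Finally, $a$ is Lipschitz by Lemma 3, and $\Lambda_k\le(k+1)/2$. At the $k$th update, the error in $\hat\Lambda$ is thus multiplied by at most $(k+2)/(k+1)$ and increased by at most $Ce_n$. It remains $O(e_nb_n\log b_n)=o(1)$. ∎

### A.2 Proof of Theorem 2

**Diffusion limit.** By Lemma 2, $M_k\to0$. Lemma 1(c) and (S.1) then verify (DA) for $X_k$ with limit (4.1). Lemma 4 gives tightness in the open ball. By Lemma 3, a solution on $\mathbb R$ with tight marginals is stationary. This proves the process convergence and the limit of $J_k$.

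**Arrival times.** For the clipped chain, Lemmas 1(a) and 4 give

$$
\mathbb E\sum_{i\le k}\tau_i1\{u_i\le\epsilon\}\le C\epsilon^{1/4}\sum_{i\le k}\mathbb Eu_i^{-\gamma}\le C\epsilon^{1/4}k.
$$

Let $\chi_\epsilon$ be a continuous cutoff, equal to zero below $\epsilon/2$ and one above $\epsilon$. The martingale $\sum_{i\le k}\chi_\epsilon(u_i)(\tau_i-1/\pi_i)$ has increments of bounded conditional variance, so it is $o_p(k)$. For the original chain, $\pi_i/\pi(J_i)\to1$ almost surely.

It follows that $B_{\lfloor ke^t\rfloor}/k$ is approximated in probability, as $k\to\infty$ and then $\epsilon\to0$, by

$$
\int_{-\log k}^t e^s\,\frac{\chi_\epsilon(u_{\lfloor ke^s\rfloor})}{\pi(J_{\lfloor ke^s\rfloor})}\,ds.
$$

The fraction is a bounded continuous function of the state. Also $\mathbb E\mathsf A_t=\int\rho/\pi<\infty$. Hence $B_{\lfloor ke^t\rfloor}/k\Rightarrow e^t\mathsf A_t$, jointly with the path of $X$. Monotonicity makes this convergence locally uniform.

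The limit increases continuously and strictly from $0$ to $\infty$. Inversion gives

$$
K_b/b\Rightarrow e^\sigma,\quad\text{jointly with }(X_{\lfloor be^t\rfloor})_t\Rightarrow\mathsf X. \tag{A.1}
$$

Thus $J_{K_b}\Rightarrow\mathsf J_\sigma$. By stationarity, $\mathbb P(\sigma\ge t)=\mathbb P(e^t\mathsf A_0\le1)$, so $e^\sigma$ has the law of $1/\mathsf A_0$.

**Support.** The function $\pi$ decreases continuously from $\pi(0)$ to zero, so $\mathsf A_0\ge1/\pi(0)$. Fix $j\in(0,c)$ and a small $\epsilon>0$. Choose $x$ such that

$$
\mathbb P(\mathsf A_{-T}\le x,\ |\mathsf J_{-T}-j|<\epsilon)>0.
$$

This probability does not depend on $T$. By nondegeneracy and the Markov property, $\mathsf J$ then stays within $\epsilon$ of $j$ on $[-T,0]$ with positive probability. Since

$$
\mathsf A_0=e^{-T}\mathsf A_{-T}+\int_{-T}^0\frac{e^s}{\pi(\mathsf J_s)}\,ds,
$$

taking $T$ large and $\epsilon$ small puts $1/\pi(j)$ in the support of $\mathsf A_0$.

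**Limit points.** Let $I$ be an open interval meeting that support. The convergence $B_k/k\Rightarrow\mathsf A_0$ holds from every initial state. So for every $i$,

$$
\mathbb P_i(B_k/k\in I\text{ infinitely often})\ge\mathbb P(\mathsf A_0\in I)>0.
$$

By Lévy's zero–one law, the event has probability one. Taking rational intervals shows that every point of $[0,\pi(0)]$ is a limit point of $K_b/b$. There are no others, because $\pi_k\le\pi(0)+o(1)$ and the martingale strong law give $\limsup K_b/b\le\pi(0)$. ∎

### A.3 Proof of Theorem 3

Consistency is Lemma 2.

**Tightness when $\bar a>1/2$.** By Lemma 3, choose $\psi\in C^\infty[0,c]$ with $\mathcal L\psi=a-\bar a$. Put

$$
H_k=|Y_k|^2+\Lambda_k\ge1,\qquad \Gamma_k=\log H_k+2\psi(J_k).
$$

From (S.1),

$$
|Y_{k+1}|^2-|Y_k|^2=|M_k|^2+2M_k^\top\Delta_k+\frac{|\Delta_k|^2}{k+1}.
$$

Lemma 1, (3.2) and Taylor's formula give

$$
\begin{aligned}
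k\,\mathbb E_k(H_{k+1}-H_k)/H_k&\le1-2a(J_k)+C/H_k+o(1),\\
k\,\mathbb E_k\{\psi(J_{k+1})-\psi(J_k)\}&=a(J_k)-\bar a+o(1).
\end{aligned}
$$

The errors are uniformly small for large $k$ and small $|M_k|$. Also $|\Gamma_{k+1}-\Gamma_k|\le Ck^{-1/2}$ for large $k$. Using $\log(1+x)\le x$, we obtain for $0<s\le1$

$$
\mathbb E_ke^{s(\Gamma_{k+1}-\Gamma_k)}\le1+\frac sk\{1-2\bar a+C/H_k+Cs+o(1)\}.
$$

Choose $s$ small, and note that $e^{s\Gamma_k}/H_k$ is bounded. There is then $\epsilon>0$ such that, for all large $k$, on $\{|M_k|\le\epsilon\}$,

$$
\mathbb E_ke^{s\Gamma_{k+1}}\le(1-\eta/k)e^{s\Gamma_k}+C/k.
$$

For each large $k_1$, it follows that

$$
\sup_{k\ge k_1}\mathbb E\big(e^{s\Gamma_k};\ |M_i|\le\epsilon\text{ for }k_1\le i<k\big)<\infty.
$$

Since $M_k\to0$ almost surely, $H_k=O_p(1)$.

**Identification of the limit.** By Lemma 1 and (DA), each subsequential limit $(\mathsf X,\mathsf Y,\Lambda)$ solves (4.1) together with

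$$
d\mathsf Y_t=\{\tfrac12-a(\mathsf J_t)\}\mathsf Y_t\,dt+a(\mathsf J_t)^{1/2}dW'_t,\qquad
\dot\Lambda_t=a(\mathsf J_t)-\{2a(\mathsf J_t)-1\}\Lambda_t. \tag{A.2}
$$

The Brownian motions $W$ and $W'$ are independent, because $\mathbb E_k\Xi_k=0$ and $\mathbb E_k\Xi_k\Delta_k^\top=0$.

By pathwise uniqueness, $\mathsf X$ after time $s$ is a function of $\mathsf X_s$ and the later increments of $W$. The increments of $W'$ after $s$ are therefore independent of $(\mathsf X,\mathsf Y_s)$. Solving the linear equation gives

$$
\mathsf Y_t\mid(\mathsf X,\mathsf Y_s)\sim\mathrm N\Big(\Phi(s,t)\mathsf Y_s,\ I_p\int_s^ta(\mathsf J_{s'})\Phi(s',t)^2ds'\Big). \tag{A.3}
$$

By the ergodic theorem, $\Phi(s,t)$ decays exponentially as $s\to-\infty$. Since the marginals are tight, we get $\Lambda_t=\mathsf L_t<\infty$ and $\mathsf Y_t\mid\mathsf X\sim\mathrm N(0,\mathsf L_tI_p)$.

The time $\sigma$ is a function of $\mathsf X$, so (A.1) gives both limits in (a). Finally, $\int_{-\infty}^t\{2a(\mathsf J_s)-1\}\Phi(s,t)^2ds=1$ and $a>2a-1$. Hence $\mathsf L_t>1$.

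**Necessity.** Suppose $Y_k=O_p(1)$. Applying (DA) to $(X_k,Y_k)$ gives a subsequential limit that satisfies (A.3). As $\mathsf Y_0$ is finite, the conditional variance in (A.3) cannot diverge with positive probability as $s\to-\infty$. So $\mathsf L$ is a finite, positive, stationary solution of the second equation in (A.2), and

$$
\frac1t\log\frac{\mathsf L_t}{\mathsf L_0}=\frac1t\int_0^t\Big\{\frac{a(\mathsf J_s)}{\mathsf L_s}+1-2a(\mathsf J_s)\Big\}ds.
$$

The left side tends to zero in probability. The ergodic theorem yields $2\bar a-1=\mathbb E\{a(\mathsf J_0)/\mathsf L_0\}>0$.

**Tails.** For the single screen, $a(c-)=0$. Choose a closed ball $\mathcal K$ in the state space on which $a(|x|^2)\le1/4$. Let $\mathcal K'$ be the concentric ball of half the radius.

From any point of $\mathcal K'$, the nondegenerate diffusion stays in $\mathcal K$ for one time unit and ends in $\mathcal K'$ with probability at least $\eta$. While it is in $\mathcal K$, we have $\dot{\mathsf L}\ge\mathsf L/2$. Thus $\mathbb P(\mathsf L_0>e^{T/2})\ge\eta^{T+1}$ for every integer $T\ge1$, which proves (b). ∎

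### A.4 Proof of Theorem 4

The consistency claim for the double screen is in Lemma 2. For the other claims, work with the clipped chain.

**Part (a).** By Lemma 1(a), (S.1) and $|X_j|\le\sqrt c$, for $j>k$,

$$
\eta\,\mathbb E_k\sum_{i=k}^{j-1}u_i\le\mathbb E_k\,e^\top(\sqrt jX_j-\sqrt kX_k)\le2\sqrt{cj}. \tag{A.4}
$$

This proves the first claim.

Among the first $b$ arrivals, the expected number retained from states with $u\le\epsilon$ is at most $Cb\epsilon^{m/2}$. By (A.4), the expected number of $i<k$ with $u_i>\epsilon$ is at most $C\sqrt k/\epsilon$. Hence

$$
\mathbb P(K_b\ge k)\le C\,\frac{b\epsilon^{m/2}+\sqrt k/\epsilon}{k-1}.
$$

With $\epsilon=b^{-2/(m+4)}$ and $k=\lceil xb^{4/(m+4)}\rceil$, the right side is at most $Cx^{-1/2}$ for $x\ge2$.

In the other direction, Lemmas 1(a) and 4 give

$$
\mathbb EB_k\le C+C\sum_{i<k}i^{m/4}\,\mathbb E(\sqrt i/z_i)^{m/2}\le Ck^{1+m/4}.
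$$

Markov's inequality completes (a).

**Part (b).** Summing (A.4) over dyadic blocks gives

$$
\mathbb E_k\sum_{i\ge k}u_ii^{-s}\le C_sk^{1/2-s},\qquad s>1/2. \tag{A.5}
$$

For the single screen, $|\Delta_i|^2\le2u_i$. Cauchy–Schwarz and (A.5) with $s=3/4$ give $\sum|\Delta_i|/i<\infty$. So $M_\infty$ exists.

Fix a large $k$. For $j\ge k$, write $M_j=M_k+S_j+R_j$, where

$$
S_j=\sum_{i=k}^{j-1}\frac{\Delta_i-\mathbb E_i\Delta_i}{i+1}.
$$

By Lemma 1(b), $|R_j|\le\vartheta\sup_{i\ge k}|M_i|$ with $\vartheta=C\sum_{i\ge k}u_i/i$. By (A.5), $\mathbb E_k\vartheta\le Ck^{-1/2}$.

The quadratic variation of $S$ is at most $CQ$, where $Q=\sum_{i\ge k}u_i/i^2$. Applying (A.5) twice,

$$
\mathbb E_kQ^2\le2\,\mathbb E_k\sum_{i\ge k}\frac{u_i}{i^2}\,\mathbb E_i\sum_{j\ge i}\frac{u_j}{j^2}\le Ck^{-3}.
$$

Burkholder's inequality gives $\mathbb E_k\sup_j|S_j|^4\le Ck^{-3}$.

For a matching lower bound, (B.1) gives $\mathbb E_kz_{i+1}\ge(1-C/\sqrt k)\mathbb E_kz_i+c$ for $i\ge k$. Thus $\mathbb E_kz_i\ge\eta\sqrt k$ for $i\ge2k$. By Lemma 1(b),

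$$
\mathbb E_k|S_\infty|^2\ge\eta\sum_{i\ge2k}\mathbb E_kz_i/i^3\ge\eta k^{-3/2}.
$$

Put $s_k=|M_k|+k^{-3/4}$. We have shown that

$$
\mathbb E_k|M_k+S_\infty|^2\ge\eta s_k^2,\qquad \mathbb E_k|M_k+S_\infty|^4\le Cs_k^4 .
$$

The Paley–Zygmund inequality gives $\mathbb P_k(|M_k+S_\infty|\ge\eta_0s_k)\ge\eta_0$ for a constant $\eta_0>0$.

With conditional probability at least $1-Ck^{-1/4}$, both $\vartheta\le k^{-1/4}$ and $\sup_j|S_j|\le k^{1/8}s_k$ hold. On that event, $\sup_{j\ge k}|M_j|\le4k^{1/8}s_k$, so $|R_\infty|\le4k^{-1/8}s_k<\eta_0s_k$.

Therefore $\mathbb P_k(M_\infty\ne0)\ge\eta_0/2$ for all large $k$. Lévy's zero–one law gives $M_\infty\neq0$ almost surely. ∎

### A.5 Proof of Theorem 5

Put $\tilde M_k=\bar Z_k-(0,\delta)$. Then $\tilde M_{k+1}=\tilde M_k+\tilde\Delta_k/(k+1)$, where $\tilde\Delta_k$ has conditional density proportional to

$$
\phi(x+\tilde M_k)\,1\{k|x|^2\le(k+1)c_{\rm C}\}.
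$$

The proofs of Lemma 1(b) and (c) apply in dimension $q$, with $\bar u=1$, $a\equiv a_{\rm C}$ and $\pi\equiv F_q(c_{\rm C})$. The proof of Lemma 2 for the double screen gives $\tilde M_k\to0$. Thus $\pi_k\to F_q(c_{\rm C})$, and the martingale strong law gives the limit of $K_b/b$.

The first two steps of Section A.3 now apply with $\psi=0$ and no $\mathsf X$ component. They show that $\sqrt k\tilde M_k$ converges in logarithmic time to a stationary Ornstein–Uhlenbeck process with variance $\Lambda_{\rm C}I_q$. Evaluating at $\log(K_b/b)$, whose limit is constant, completes the proof. ∎

## B Lemmas and their proofs

**Lemma 1 (One retained batch).** *Consider the null or tilted case. Write $u=u_k$, and let $\bar u=u$ for the single screen and $\bar u=1$ for the double screen. The following hold uniformly in $k$, $J_k<c$ and $|M_k|\le L$.*

*(a) We have $\eta u^{m/2}\le\pi_k\le Cu^{m/2}$ and $|\mathbb E_k\Xi_k|\le Cu$. Each one-dimensional projection of $\Xi_k/\sqrt u$ has density at most $C(1-t^2)^{(m-1)/2}$ on $[-1,1]$. As $u\to0$, $\mathbb E_k\Xi_k\Xi_k^\top/u\to I_r/(m+2)$. In the tilted case, $\mathbb E_ke^\top\Xi_k\ge\eta u$.*

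*(b) We have $|\Delta_k|^2\le C\bar u$ and $\operatorname{Var}_k\Delta_k\succeq\eta\bar uI_p$. Moreover, $\mathbb E_k\Delta_k=-a_kM_k$ for a scalar $a_k\in[\eta\bar u,C\bar u]$. Without the bound on $M_k$, this identity still holds with $a_k\ge0$.*

*(c) In the null case, $\mathbb E_k\Xi_k=0$ and $\mathbb E_k\Xi_k\Delta_k^\top=0$. As $k\to\infty$ and $M_k\to0$,*

$$
\frac{\pi_k}{\pi(J_k)}\to1,\quad a_k-a(J_k)\to0,\quad \operatorname{Var}_k\Delta_k-a(J_k)I_p\to0,\quad \operatorname{Var}_k\Xi_k-v(J_k)I_r\to0 .
$$

*Proof.* (a) Let $f$ be the density of $\xi_b$, and put

$$
w(s)=\mathbb P_k\Big\{\frac k{k+1}|\zeta-M_k|^2\le c_{\rm F}-c+s\Big\}.
$$

The ratio $w(s)/s^{(m-r)/2}$ is bounded above and away from zero on $(0,c]$. It converges as $s\to0$, uniformly in $k$ and $|M_k|\le L$. By (3.1), $\Xi_k$ has density

$$
\pi_k^{-1}f(x)\,w(u-|x|^2)\,1\{|x|^2\le u\}.
$$

Substituting $x=\sqrt u\,\omega$ gives the bounds on $\pi_k$. It also shows that the density of $\omega$ is at most $C(1-|\omega|^2)^{(m-r)/2}$, and becomes proportional to this function as $u\to0$. That function is proportional to the density of $r$ coordinates of a uniform point in the unit ball of $\mathbb R^m$. The projection bound and the limiting covariance follow.

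By symmetry, $f(x)$ may be replaced by $f(x)-f(0)=O(|x|)$ when computing the mean. This gives $|\mathbb E_k\Xi_k|\le Cu$.

The weight $w(u-|x|^2)1\{|x|^2\le u\}$ is a mixture of indicators of centred balls of radius at most $\sqrt c$. On each such ball, Assumption 2 and boundedness of $f$ give $\int e^\top xf\ge\eta\int|x|^2f$. Hence $\mathbb E_ke^\top\Xi_k\ge\eta\mathbb E_k|\Xi_k|^2$. This is at least $\eta u$, because $\omega$ has a bounded density.

(b) The support bound follows from (3.1). The density of $\Delta_k$ is at most $Cu^{r/2}/\pi_k\le C\bar u^{-p/2}$. Thus $\Delta_k/\sqrt{\bar u}$ has a bounded density on a bounded set, which gives the variance bound.

The density of $\Delta_k$ is proportional to $\exp(-M_k^\top x)$ times a radial function that does not depend on $M_k$. Its mean is therefore parallel to $M_k$. Differentiating this exponential family along the states $tM_k$, $0\le t\le1$, shows that $a_k$ is the average over $t$ of the variance in direction $M_k$. The bounds on $a_k$ follow. When $M_k=0$, define $a_k$ as the variance of one coordinate.

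(c) The identities follow from the symmetry $\xi\mapsto-\xi$. In the variables $(\sqrt{k/(k+1)}(\zeta-M_k),\xi)$, the acceptance region is the bounded region that defines $\pi(J_k)$. The ratio of their density to the standard normal density tends to one uniformly on bounded sets. This gives all four limits. ∎

**Lemma 2 (Convergence of the estimation error).** *In both cases, $|M_k|$ converges almost surely. The limit is zero in the null case, and also for the double screen in the tilted case.*

*Proof.* By (S.1) and Lemma 1(b),

$$
\mathbb E_k|M_{k+1}|^2\le|M_k|^2-\frac{2a_k|M_k|^2}{k+1}+\frac{2c_{\rm F}}{(k+1)^2}.
$$

By (RS), $|M_k|$ converges and $\sum a_k|M_k|^2/k<\infty$. It suffices to show that $\sum\bar u_k/k=\infty$, which is immediate for the double screen.

In the null case, $\mathbb E_kJ_{k+1}\le J_k+(2u_k-c)/(k+1)$. On $\{\sum u_k/k<\infty\}$, (RS) would give $\sum c/(k+1)<\infty$. That event therefore has probability zero. ∎

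**Lemma 3 (The limiting diffusion).** *The function $a$ is smooth on $[0,c]$. Equation (4.1) is nonexplosive in the open ball and has a unique invariant law. It converges to that law in total variation, uniformly over compact sets of starting points. Under the invariant law, $\mathsf J_0$ has density $\rho$.*

*Moreover, let $\mathcal L\psi=2jv\psi''+(rv-j)\psi'$ be the generator of $\mathsf J$. For each $\varphi\in C^\infty[0,c]$, the equation $\mathcal L\psi=\varphi-\int\varphi\rho$ has a solution in $C^\infty[0,c]$.*

*Proof.* Put $u=c-j$. In the integrals that define $\pi,a,v$, substitute $t=ut'$. Use that $F_\nu(x)/x^{\nu/2}$ is smooth and positive on $[0,\infty)$. This shows that $\pi/u^{m/2}$ and $v/u$ are smooth and positive on $[0,c]$, and that $a$ is smooth there. As in Lemma 1(a), $v/u\to1/(m+2)$ as $u\to0$.

Now

$$
\mathcal Lu^{-\beta}=\beta u^{-\beta-1}\{rv-j+2(\beta+1)jv/u\}.
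$$

The expression in braces has a negative limit as $j\to c$, since $2(\beta+1)<m+2$. Hence $\mathcal Lu^{-\beta}\le C-u^{-\beta}$.

The function $u^{-\beta}$ diverges at the boundary. Compact sets are small in the Markov chain sense, because the diffusion is smooth and nondegenerate inside the ball. Under these conditions, Theorems 2.1 and 6.1 of Meyn and Tweedie (1993) give nonexplosion and a unique invariant law. They also bound the total variation distance at time $t$ by $C(1+u^{-\beta})e^{-\eta t}$, where $u$ is evaluated at the starting point.

To identify the law, put $\tilde w(s)=F_p(c_{\rm F}-s)e^{-s/2}$. For a constant $C_r$,

$$
e^{-j/2}\pi=C_r\int_j^c\tilde w(s)(s-j)^{r/2-1}ds,\qquad
e^{-j/2}\pi v=\frac{C_r}r\int_j^c\tilde w(s)(s-j)^{r/2}ds.
$$

Thus $(e^{-j/2}\pi v)'=-e^{-j/2}\pi/2$. Equivalently, $2(jv\rho)'=(rv-j)\rho$, so $\mathcal L\psi=2(jv\rho\psi')'/\rho$. With $\bar\varphi=\int\varphi\rho$, a solution is given by

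$$
\psi'(j)=\frac{\int_0^j(\varphi-\bar\varphi)\rho}{2jv(j)\rho(j)}=-\frac{\int_j^c(\varphi-\bar\varphi)\rho}{2jv(j)\rho(j)}.
$$

Near zero, the numerator and denominator are $j^{r/2}$ times smooth functions. Near $c$, they are $u^{m/2+1}$ times smooth functions. In both cases the smooth factor in the denominator is positive. So $\psi$ is smooth on $[0,c]$.

Stationarity now gives $0=\mathbb E\mathcal L\psi(\mathsf J_0)=\mathbb E\varphi(\mathsf J_0)-\bar\varphi$ for every smooth $\varphi$. This identifies the density as $\rho$. ∎

**Lemma 4 (Distance from the threshold).** *Let $\ell_k=k$ in the null case and $\ell_k=\sqrt k$ in the tilted case. For the clipped chain,*

$$
\sum_{i\le k}\mathbb E(\ell_i/z_i)^\gamma\le Ck.
$$

*In the null case, also $1/u_k=O_p(1)$.*

*Proof.* By (S.1), the increment $h_k=z_{k+1}-z_k$ equals $c-|\Xi_k|^2-2\sqrt kX_k^\top\Xi_k$. Lemma 1 gives

$$
|h_k|\le c+2\sqrt{cz_k},\qquad \mathbb E_kh_k\ge c-Cz_k/\ell_k. \tag{B.1}
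$$

Choose $\epsilon>0$ with $2(\beta+1)(1+\epsilon)^3<m+2$. Put $y_k=z^\circ+z_k$, where $z^\circ$ is a large constant. Then $|h_k|/y_k$ is uniformly small, and Taylor's formula gives

$$
\mathbb E_ky_{k+1}^{-\beta}-y_k^{-\beta}\le\beta y_k^{-\beta-1}\Big\{-\mathbb E_kh_k+\frac{(1+\epsilon)(\beta+1)}{2y_k}\mathbb E_kh_k^2\Big\}.
$$

Suppose first that $z_k/\ell_k\le\epsilon'$, so that $u_k\le\epsilon'$. For small $\epsilon'$ and large $z^\circ$, Lemma 1(a) gives

$$
\mathbb E_kh_k^2\le(1+\epsilon)^2\frac{4cy_k}{m+2}.
$$

The expression in braces is then at most $-\eta$.

If $z_k/\ell_k>\epsilon'$, that expression is at most $Cy_k/\ell_k$, and $y_k\ge\epsilon'\ell_k$. In either situation,

$$
\mathbb E_ky_{k+1}^{-\beta}\le y_k^{-\beta}-\eta y_k^{-\beta-1}+C\ell_k^{-\beta-1}.
$$

Multiply by $\ell_k^{\beta+1}$, take expectations and sum. Since $\ell_i^{\beta+1}-\ell_{i-1}^{\beta+1}\le(\beta+1)\ell_i^\beta$,

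$$
\ell_k^{\beta+1}\mathbb Ey_{k+1}^{-\beta}+\eta\sum_{i\le k}\mathbb E(\ell_i/y_i)^{\beta+1}\le(\beta+1)\sum_{i\le k}\mathbb E(\ell_i/y_i)^\beta+Ck.
$$

Because $(\beta+1)x^\beta\le\eta x^{\beta+1}/2+C$, both terms on the left are $O(k)$. In the null case, the first gives $k/y_k=O_p(1)$, and hence $1/u_k=O_p(1)$.

It remains to remove the offset $z^\circ$. Let $\omega_1$ be the projection of $\Xi_k/\sqrt{u_k}$ on the direction of $X_k$, taking any direction if $X_k=0$. Since $c-|\Xi_k|^2\ge J_k$,

$$
z_{k+1}\ge z_k+J_k-2\sqrt{z_kJ_k}\,\omega_1\ge(z_k+J_k)(1-|\omega_1|).
$$

Here $z_k+J_k\ge\max(z_k,c)\ge\eta y_k$. By Lemma 1(a),

$$
\mathbb E_k(1-|\omega_1|)^{-\gamma}\le C\int_0^1(1-t)^{-3/4}dt<\infty.
$$

Therefore $\mathbb E_kz_{k+1}^{-\gamma}\le Cy_k^{-\gamma}$. Since $\gamma\le\beta+1$ and $\ell_{k+1}\le2\ell_k$, the claimed bound follows. ∎

## References

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc. B*, 37, 149–192.

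Cao, W. and Wang, S. (2026). Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349.

de Saporta, B. and Yao, J.-F. (2005). Tail of a linear diffusion with Markov switching. *Ann. Appl. Probab.*, 15, 992–1018.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*, 39, 1327–1332.

Hall, A. R. and Sen, A. (1999). Structural stability testing in models estimated by generalized method of moments. *J. Bus. Econ. Statist.*, 17, 335–348.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1029–1054.

Huberts, L. C. E., Schoonhoven, M. and Does, R. J. M. M. (2019). The effect of continuously updating control chart limits on control chart performance. *Qual. Reliab. Eng. Int.*, 35, 1117–1128.

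Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. *Scand. J. Statist.*, 43, 321–348.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.*, 1, 314–330.

Leung, M. F., Shen, Z., Chan, K. W. and Shao, X. (2025). Online generalized method of moments for time series. arXiv:2502.00751.

Luo, L., Zhou, L. and Song, P. X.-K. (2023). Real-time regression analysis of streaming clustered data with possible abnormal data batches. *J. Am. Statist. Ass.*, 118, 2029–2044.

Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.*, 25, 518–548.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 698–712.

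Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Rootzén, H. (1976). Fluctuations of sequences which converge in distribution. *Ann. Probab.*, 4, 456–463.

*Selection-induced contraction of innovation statistics in gated Kalman filters* (2025). arXiv:2512.18508.

Tallis, G. M. (1963). Elliptical and radial truncation in normal populations. *Ann. Math. Statist.*, 34, 940–944.
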